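# Preconditioning Multiple Operator-valued Kernels: A Threshold at Four Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression with a combination of separable operator-valued kernels leads to a linear system with matrix $I+\sum_{k=1}^m G_k\otimes T_k$, where $m$ counts the output operators other than the identity. For $m=1$ there is a closed-form solution. For larger $m$, conjugate gradients take $O(\sqrt\kappa)$ iterations, where $\kappa$ is the ratio of the kernel to the ridge parameter. We construct a preconditioner, made of a fixed number of Kronecker products, that lowers the condition number from $\kappa$ to $O(\kappa^{1/3})$ for $m=2$ and to $O(\kappa^{3/4})$ for $m=3$. The constants do not depend on the sample size, the output space or the kernels. For $m\ge4$ we prove that no such improvement is possible. The construction rests on a quantitative version of the decomposition of representations of partially ordered sets of finite type.

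**Keywords:** operator-valued kernels, multiple kernel learning, Kronecker preconditioners, multiterm Sylvester equations, representations of posets.

## 1 Introduction

Operator-valued kernels carry kernel methods over to problems whose responses are vectors or curves [2]. The usual building block is a separable kernel $G(x,x')T$, where $G$ is a scalar kernel and $T$ is a positive operator on the output space. Kadri, Rakotomamonjy, Bach and Preux [1] learn a nonnegative combination of such blocks, a method they call MovKL. Each step of their algorithm solves a ridge system, and they distinguish two cases. If all blocks share one operator, two eigendecompositions solve the system. If the operators differ, they turn to nested Gauss–Seidel iterations. Their brain-computer interface application is of the second kind: it uses the identity, a multiplication operator and an integral operator.

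In this paper we ask how the difficulty depends on the number of operators. Is the advantage of the first case lost as soon as another operator is added, or does part of it survive? Let $m$ be the number of operators other than the identity, so that $m=2$ in the application of [1]. We show that a fixed number of Kronecker products can improve the exponent in the conjugate gradient bound, for all kernels, exactly when $m\le3$.

The systems in question are multiterm Sylvester equations, recently surveyed in [3]. Two terms can be diagonalized simultaneously [4], and the inverse is then well approximated by a few Kronecker products [5]. For more terms, one preconditions with a nearest Kronecker product [6, 7] or with an approximate inverse of low Kronecker rank. The closest work is that of Voet [8], who studies both options for general coefficients. His general estimate [8, Lemma 3.4] involves a Frobenius error multiplied by the condition number, so it is informative only when that number is moderate. We know of no earlier preconditioner that improves the exponent for all systems with $m=2$, and of no result excluding an improvement for larger $m$.

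Our tools come from representation theory. We use Kleiner's classification [9], applied to periodic posets of the kind introduced by Zavadskij and Kirichenko [11]. The threshold reflects the fact that three subspaces have finitely many indecomposable configurations and four do not [12]. These classifications give no norm bounds, since small angles between subspaces can make the change of basis arbitrarily ill-conditioned. To obtain such bounds we adapt two ideas from algebra. One is Auslander's observation that finite type leads to global dimension two [13]. The other is the differentiation of a matrix factorization [14], which underlies results on Jacobian ideals such as [15].

Our contributions are the following:

- we prove that several Euclidean norms on a space of any dimension can be factored, with controlled loss, through copies of finitely many small model spaces (Section 3.1);
- we deduce solvers with $O(\kappa^{1/6})$ iterations for $m=2$ and $O(\kappa^{3/8})$ iterations for $m=3$, each iteration costing a constant number of Kronecker multiplications (Section 3.2);
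- we prove that for $m\ge4$ neither sums of Kronecker products nor subproblems with boundedly many samples improve the exponent $1/2$, and we give lower bounds for $m=2,3$ (Section 4).

## 2 Problem Setting

We first recall the result on posets that we need. We then describe the linear system, its preconditioners and the model spaces.

### 2.1 Notations and Preliminaries

All spaces are real. The output space $\mathcal Y$ is a Hilbert space, possibly infinite-dimensional, and we identify $\mathcal Y^n$ with $\mathbb R^n\otimes\mathcal Y$. We write $\preceq$ for the order on self-adjoint operators and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $a$, the matrix $\min(a,s)$ is obtained by truncating its eigenvalues at $s$. The letters $C,c$ denote positive constants that do not depend on $n$, $\mathcal Y$, the kernels, or the parameters $\kappa$ and $\tau$ introduced below.

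**Definition 1** (representation of a poset). A representation of a poset is a finite-dimensional vector space with a subspace for each element, such that the order is respected by inclusion. Morphisms are linear maps that send each subspace into the corresponding one.

We write $(p,q,r)$ for the disjoint union of mutually incomparable chains with $p$, $q$ and $r$ elements. The poset $(N,4)$ is the disjoint union of a four-element chain and the poset $x_1<y_1>x_2<y_2$.

**Theorem 1** (Kleiner [9]; see also [10]). *Suppose that a finite poset has no full subposet isomorphic to $(1,1,1,1)$, $(2,2,2)$, $(1,3,3)$, $(1,2,5)$ or $(N,4)$. Then it has finitely many indecomposable representations up to isomorphism. Each has dimension at most $6$ and only scalar endomorphisms.*

### 2.2 The MovKL System and its Preconditioners

Group the terms of a MovKL kernel according to their output operator. The ridge system then has the matrix $G_0\otimes I+\sum_{k=1}^mG_k\otimes T_k$, with $G_k,T_k\succeq0$. The matrix $G_0\succeq\lambda I$ collects the ridge parameter and all kernels attached to the identity. After a congruence by $G_0^{-1/2}\otimes I$ and a rescaling of the factors, the system is $\mathbf A\alpha=y$ with

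$$
\mathbf A=I+\sum_{k=1}^mG_k\otimes T_k,\qquad 0\preceq G_k\preceq\kappa I,\quad 0\preceq T_k\preceq I. \tag{1}
$$

We call this an *$(m,\kappa)$-system*, and we assume $\kappa\ge1$. If $\mathbf K$ is the original kernel matrix, one can take $\kappa=\max(1,\|\mathbf K\|/\lambda)$. The number of scalar kernels plays no role.

**Definition 2** (preconditioner). A preconditioner is a bounded positive definite operator $\mathbf P$ on $\mathbb R^n\otimes\mathcal Y$.

1. Its *condition number* $\operatorname{cond}(\mathbf{PA})$ is the least $\Lambda$ such that $s\mathbf A^{-1}\preceq\mathbf P\preceq\Lambda s\mathbf A^{-1}$ for some $s>0$.
2. Its *Kronecker rank* is the least number of products $B\otimes B'$ that sum to $\mathbf P$. The factors are arbitrary.
3. For finite-dimensional $\mathcal Y$, its *width* is the least $r$ such that $\mathbf P$ is a sum of operators $vv^\top$ with each tensor $v$ of rank at most $r$.

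Conjugate gradients reach relative error $\varepsilon$ in the energy norm after $O(\sqrt{\operatorname{cond}(\mathbf{PA})}\,\log(1/\varepsilon))$ iterations. For $\mathbf P=I$ the condition number is at most $1+m\kappa$.

Width is known in quantum information as the Schmidt number [17]. Operators that are diagonal in a product basis have width one, and block Jacobi with $r$ samples per block has width at most $r$. All three quantities in Definition 2 are invariant under congruence by an invertible Kronecker product.

### 2.3 Patterns

**Definition 3** (pattern). Let $w=(w_1,\dots,w_m)$ be positive integers. A *$w$-pattern* is a finite-dimensional space $Z$ with decreasing chains of subspaces $(F_k^j)_{j\in\mathbb Z}$, for $0\le k\le m$. Each chain equals $Z$ for $j\ll0$ and $0$ for $j\gg0$, and

$$
F_0^{j+w_k}\subset F_k^j\subset F_0^j\qquad(1\le k\le m).
$$

The *shift* $Z\langle d\rangle$ has $F_k^{j-d}$ in place of $F_k^j$. A *morphism of degree $d$* from $Z$ to $Z'$ is a linear map $\gamma$ with $\gamma F_k^j(Z)\subset F_k^{j-d}(Z')$ for all $j,k$. The degree is part of the data. Isomorphisms and direct sums refer to degree zero.

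Let $\mathcal C_w$ contain one pattern from each isomorphism class of indecomposable patterns with $F_0^0=Z\ne F_0^1$. Every pattern is a direct sum of shifts of members of $\mathcal C_w$.

**Lemma 2.** *For $w=(3,3)$ and $w=(2,2,1)$, the set $\mathcal C_w$ is finite. Its members have dimension at most $6$, and their endomorphisms of degree zero are scalars.*

The proof is in Appendix A. The members can be read off from Kleiner's tables. For $w=(3,3)$ there are 28:

- sixteen of dimension one;
- ten planes carrying three distinct lines;
- two spaces of dimension three, carrying two complete flags and a further line or plane in general position.

No proof below uses this count.

Fix an inner product on each pattern, and let $\Pi_k^j$ be the orthogonal projection onto $F_k^j\ominus F_k^{j+1}$. For $0<\tau\le1$, put

$$
z_k=\sum_j\tau^{2j}\,\Pi_k^j. \tag{2}
$$

The matrix $z_k$ defines the *$k$-norm* on $Z$. If a linear map $\gamma:Z\to Z'$ sends $F_k^j(Z)$ into $F_k^{j-d}(Z')$ for all $j$, then

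$$
\|z_k'^{\,1/2}\,\tau^d\gamma\,z_k^{-1/2}\|_F\le\|\gamma\|_F. \tag{3}
$$

Indeed, the block $\Pi_k'^{\,i}\gamma\Pi_k^j$ is multiplied by $\tau^{i+d-j}$, and it vanishes unless $i+d-j\ge0$.

## 3 Solving the MovKL System

### 3.1 A preconditioner built from patterns

Let $w$ be as in Lemma 2. Let $a_0,\dots,a_m$ be positive definite $n\times n$ matrices such that

$$
a_0\preceq a_k\preceq\tau^{-2w_k}a_0\qquad(1\le k\le m). \tag{4}
$$

They define norms $\|v\|_k^2=v^\top a_kv$ on $V=\mathbb R^n$. For a pattern $Z$, let $H_Z$ be the space of linear maps $f:Z\to V$, with the Euclidean norm

$$
\|f\|^2=\sum_{k=0}^m\|a_k^{1/2}fz_k^{-1/2}\|_F^2 .
$$

Put $\mathcal H=\bigoplus_{Z\in\mathcal C_w}Z\otimes H_Z$, with the $k$-norm given by $z_k\otimes I$ on each summand. With these norms, $\mathcal H$ is an orthogonal sum of copies of the small spaces $Z$. Define $\pi:\mathcal H\to V$ by $\pi(z\otimes f)=f(z)$.

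**Theorem 3** (retraction). *There is a linear map $\sigma:V\to\mathcal H$ with $\pi\sigma=I$ such that, for every $k$,*

$$
\|\pi x\|_k\le C\|x\|_k,\qquad \|\sigma v\|_k\le C\tau^{-1}\|v\|_k .
$$

The norms in (4) may differ by a factor $\tau^{-w_k}$, but only one factor $\tau^{-1}$ is lost, whatever the dimension.

The full proof is in Appendix B. It describes relations among the elements of $\mathcal H$ by a square matrix $\phi(t)$ depending on a variable $t$. Finiteness of $\mathcal C_w$ provides a second matrix $\psi(t)$, bounded at $t=\tau$, with $\phi\psi=(t-\tau)I$. Differentiating this identity at $t=\tau$ gives $\sigma$, and the derivative accounts for the factor $\tau^{-1}$.

The algorithm never computes $\sigma$. Let $b_0,\dots,b_m\succeq0$ be bounded operators on $\mathcal Y$, with $b_0$ invertible. For $Z\in\mathcal C_w$ put

$$
X_Z=\Big(\sum_{k=0}^m z_k^{-1}\otimes a_k\Big)^{-1},\qquad Y_Z=\Big(\sum_{k=0}^m z_k\otimes b_k\Big)^{-1}.
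$$

In an orthonormal basis of $Z$, these are block matrices with $\dim Z$ rows and columns of blocks. Define

$$
\mathbf P=\sum_{Z\in\mathcal C_w}\ \sum_{i,j=1}^{\dim Z}(X_Z)_{ij}\otimes(Y_Z)_{ij}. \tag{5}
$$

**Corollary 4.** *Let $\mathbf A'=\sum_{k=0}^ma_k\otimes b_k$. Then $c\tau^2\mathbf A'^{-1}\preceq\mathbf P\preceq C\mathbf A'^{-1}$. The Kronecker rank of $\mathbf P$ is bounded by a constant, and its width is at most $6$.*

*Proof.* We use the fictitious space argument [16]. Let $\mathbf B$ act as $\sum_kz_k\otimes I\otimes b_k$ on each summand of $\mathcal H\otimes\mathcal Y$. In coordinates, $H_Z=Z\otimes\mathbb R^n$ has Gram matrix $X_Z^{-1}$, and $\pi$ contracts the two copies of $Z$. Hence

$$
\langle y,\mathbf Py\rangle=\max_{x\in\mathcal H\otimes\mathcal Y}\ 2\langle y,(\pi\otimes I)x\rangle-\langle x,\mathbf Bx\rangle .
$$

Tensoring an inequality between quadratic forms with $b_k\succeq0$ preserves it. Theorem 3 therefore gives

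$$
(\pi\otimes I)^*\mathbf A'(\pi\otimes I)\preceq C\mathbf B,\qquad(\sigma\otimes I)^*\mathbf B(\sigma\otimes I)\preceq C\tau^{-2}\mathbf A'.
$$

The first inequality bounds the maximum by $C\langle y,\mathbf A'^{-1}y\rangle$. Restricting to $x=(\sigma\otimes I)v$ and using the second gives the lower bound.

The bound on the Kronecker rank is clear from (5). For the width, write $X_Z=\sum ff^\top$ and $Y_Z=\sum gg^\top$. Then $\mathbf P$ is a sum of operators $vv^\top$ with $v=\sum_{i\le\dim Z}f_i\otimes g_i$. ∎

### 3.2 Systems with two or three operators

**Theorem 5.** *Every $(2,\kappa)$-system has a preconditioner of the form (5) with $\operatorname{cond}(\mathbf{PA})\le C\kappa^{1/3}$. Every $(3,\kappa)$-system has one with $\operatorname{cond}(\mathbf{PA})\le C\kappa^{3/4}$.*

*Proof.* Put $\hat a_k=I+G_k$. Since $T_k\preceq I$, the operator $\hat{\mathbf A}=I+\sum_{k\ge1}\hat a_k\otimes T_k$ lies between $\mathbf A$ and $(m+1)\mathbf A$.

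**Two operators.** Take

$$
w=(3,3),\quad\tau=(1+\kappa)^{-1/6},\quad a_0=I,\quad b_0=I,\quad a_k=\hat a_k,\quad b_k=T_k\quad(k=1,2). \tag{6}
$$

Then (4) holds and $\mathbf A'=\hat{\mathbf A}$. Corollary 4 gives the condition number $C\tau^{-2}$.

**Three operators.** Put $\theta=(1+\kappa)^{1/4}$, so that $I\preceq\hat a_k\preceq\theta^4I$. Take $w=(2,2,1)$, $\tau=1/\theta$ and

$$
\begin{aligned}
a_0&=\min(\hat a_3,\theta),& b_0&=I/\theta,\\
a_k&=\theta\min(\hat a_k,\theta^3),& b_k&=T_k/\theta\qquad(k=1,2),\\
a_3&=\min(\hat a_3,\theta^3),& b_3&=T_3 .
\end{aligned}\tag{7}
$$

For $k=1,2$ we have $a_0\preceq\theta I\preceq a_k\preceq\theta^4I\preceq\theta^4a_0$. Comparing eigenvalues gives $a_0\preceq a_3\preceq\theta^2a_0$. Thus (4) holds.

Each term of $\mathbf A'$ lies between $\theta^{-1}$ and $1$ times the corresponding term of $\hat{\mathbf A}$. Corollary 4 gives the condition number $C\theta\tau^{-2}=C\theta^3$. ∎

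> **Algorithm 1** Pattern-preconditioned conjugate gradients
>
> **Input:** an $(m,\kappa)$-system with $m\in\{2,3\}$, and $y$
> 1. Form $\tau$, $a_k$ and $b_k$ by (6) or (7).
> 2. **For** $Z\in\mathcal C_w$, form $z_k$ by (2) and compute $X_Z$ and $Y_Z$.
> 3. Run conjugate gradients on $\mathbf A\alpha=y$ with the preconditioner (5).

If the output curves are represented by $p$ coefficients, Algorithm 1 for $m=2$ takes

$$
O\big(n^3+p^3+np(n+p)\,\kappa^{1/6}\log(1/\varepsilon)\big)
$$

operations in exact arithmetic. For $m=3$ the exponent is $3/8$.

For infinite-dimensional outputs, applying $Y_Z$ means solving at most six operator equations, however large $n$ is. The operators $Y_Z$ depend only on the $T_k$ and on $\kappa$. With a common bound $\kappa$, they can be reused throughout the outer MovKL iteration.

For $m=2$, part of the gain is available from an elementary construction.

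**Proposition 6.** *For a $(2,\kappa)$-system, the operator*

$$
\mathbf M=(I+G_2)^{1/2}\otimes(I+\kappa T_2)^{1/2}+G_1\otimes T_1
$$

*satisfies $\mathbf A\preceq\mathbf M\preceq\sqrt{1+\kappa}\,\mathbf A$. It is congruent to a system with one operator, and $\mathbf M^{-1}$ has width one.*

*Proof.* For $g,x\in[0,\kappa]$,

$$
1+\frac{gx}\kappa\le1+\sqrt{gx}\le\sqrt{(1+g)(1+x)}\le\sqrt{(1+\kappa)\Big(1+\frac{gx}\kappa\Big)} .
$$

In the last step the squares differ by $(\kappa-g)(\kappa-x)/\kappa\ge0$. Apply this to the joint spectrum of $G_2\otimes I$ and $I\otimes\kappa T_2$ to get the two inequalities. A product congruence turns the first term of $\mathbf M$ into the identity, and the result is diagonal in a product basis. ∎

## 4 Hard Instances

We now examine how far such preconditioners can go. If a preconditioner of Kronecker rank $R$ is applied term by term, the conjugate gradient bound amounts to about $R\sqrt{\operatorname{cond}(\mathbf{PA})}$ Kronecker multiplications per digit of accuracy.

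**Theorem 7.** *Let $\kappa\ge1$.*

*(i) Put $\beta_2=1/8$, $\beta_3=1/4$, and $\beta_m=1/2$ for $m\ge4$. There is an $(m,\kappa)$-system with $n=\dim\mathcal Y\le6\sqrt\kappa$ for which every preconditioner, of any Kronecker rank $R$, satisfies*

$$
R\sqrt{\operatorname{cond}(\mathbf{PA})}\ge c\,\kappa^{\beta_m}.
$$

*(ii) Let $(m,r,\delta)$ be $(2,1,\tfrac12)$, $(2,2,\tfrac13)$, $(3,1,1)$, or $(m,r,1)$ with $m\ge4$ and $r$ arbitrary. There is an $(m,\kappa)$-system for which every preconditioner of width at most $r$ satisfies $\operatorname{cond}(\mathbf{PA})\ge c_r\kappa^\delta$.*

The proof is in Appendix C. The instances in (i) are direct sums over a one-parameter family of subspace configurations, and those in (ii) come from a single indecomposable configuration. All of them arise from linear kernels on separate input channels, since every positive semidefinite matrix is a Gram matrix. Table 1 summarizes the results.

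*Table 1: worst-case exponent of $\kappa$ in the conjugate gradient bound.*

| Operators | No preconditioner | Best of width one | Algorithm 1 | Lower bound, Theorem 7(i) |
|---|---|---|---|---|
| $m=2$ | $1/2$ | $1/4$ | **$1/6$** | $1/8$ |
| $m=3$ | $1/2$ | $1/2$ | **$3/8$** | $1/4$ |
| $m\ge4$ | $1/2$ | $1/2$ | n/a | **$1/2$** |

The column for width one is exact. It shows that the off-diagonal blocks in (5) are essential: no sum of positive semidefinite Kronecker products achieves either bound of Theorem 5. The lower bounds concern the two classes of preconditioners in Theorem 7, and not arbitrary algorithms.

## 5 Conclusion

The closed-form solution of the MovKL system is lost with the second non-identity operator, but a polynomial advantage over conjugate gradients remains for two and for three operators. For preconditioners of bounded Kronecker rank or bounded width, it ends at four. The same bounds apply to any positive definite Sylvester equation that can be put in the form (1).

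Two points remain open. We have not determined the optimal exponents below the threshold, which lie in $[1/8,1/6]$ for $m=2$ and in $[1/4,3/8]$ for $m=3$. We have also not estimated the constant in Theorem 5 or tested Algorithm 1 numerically, so we do not know from which value of $\kappa$ it outperforms Proposition 6 in practice.

## Appendix

### A Finiteness of the Patterns

We prove Lemma 2. The inclusions of Definition 3 order the symbols $F_k^j$. This poset is the union of three chains:

- $S_1=\{F_1^j\}$ and $S_2=\{F_2^j\}$;
- $S_0=\{F_0^j\}$ if $w=(3,3)$, and $S_0=\{F_0^j,F_3^j\}$ if $w=(2,2,1)$.

Let $k\in\{1,2\}$. For $w=(3,3)$, the elements of $S_k$ incomparable with $F_0^j$ are $F_k^{j-2}$ and $F_k^{j-1}$. For $w=(2,2,1)$, the only one is $F_k^{j-1}$, while those incomparable with $F_3^j$ are $F_k^{j-1}$ and $F_k^j$. In both cases:

(a) an element of $S_0$ is incomparable with at most two elements of $S_k$;

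(b) at most one element of $S_k$ is incomparable with both of two given distinct elements of $S_0$.

There is no antichain with four elements, and an antichain with three elements meets each $S_i$ once. So in a subposet $(p,q,r)$, the three chains lie in three different sets $S_i$. By (a), the chains in $S_1$ and $S_2$ have at most two elements. By (b), they are singletons unless the chain in $S_0$ is a singleton. This excludes $(2,2,2)$, $(1,3,3)$ and $(1,2,5)$.

In a subposet $(N,4)$, fix a two-element antichain of $N$. It meets two of the $S_i$, and the four-element chain lies in the third. If the third is $S_1$ or $S_2$, then (a) fails. If it is $S_0$, then (b) fails.

Theorem 1 thus applies to every finite subposet. The chains of a pattern vary in a bounded range of $j$, so an indecomposable pattern is an indecomposable representation of such a subposet. It therefore has dimension at most $6$ and scalar endomorphisms.

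Finally, suppose that $F_0^j=F_0^{j+3}=U$. Then $F_k^j=U$ for all $k$, so every subspace of the pattern contains $U$ or is contained in it. Any complement of $U$ splits the pattern. For an indecomposable pattern this forces $U=0$ or $U=Z$. Hence every $Z\in\mathcal C_w$ has $F_0^{16}=0$. All members of $\mathcal C_w$ are therefore representations of a single finite subposet, and there are finitely many. ∎

### B Proof of the Retraction Theorem

Write $\mathcal C=\mathcal C_w$. A morphism $\gamma$ of degree $d$ defines the function $\gamma(t)=t^d\gamma$, and this is compatible with composition. By (3), $\gamma(\tau)$ is bounded in every $k$-norm. So is the map $H_{Z'}\to H_Z$, $f\mapsto f\gamma(\tau)$.

To bound $\pi$, write $x\in Z\otimes H_Z$ as $\sum_iu_i\otimes f_i$, with $(u_i)$ orthonormal for the $k$-norm. Then

$$
\|\pi x\|_k\le\sum_i\|f_i\|\le\sqrt{\dim Z}\,\|x\|_k .
$$

Summing over $\mathcal C$ proves the first inequality of the theorem.

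**Step 1: a section for each norm.** For $0\le k\le m$, let $L_k$ be the pattern on $\mathbb R$ in which $F_l^j=\mathbb R$ exactly when

- $j\le0$, if $l\in\{0,k\}$;
- $j\le-w_l$, otherwise.

We may assume that $L_k\in\mathcal C$. Identify $H_{L_k}$ with $V$ as a vector space, and put $s_kv=1\otimes v\in L_k\otimes H_{L_k}$. Then $\pi s_k=I$, and (4) gives

$$
\|s_kv\|_k^2=\sum_{l\in\{0,k\}}\|v\|_l^2+\sum_{l\notin\{0,k\}}\tau^{2w_l}\|v\|_l^2\le(m+1)\|v\|_k^2. \tag{8}
$$

If $\tau$ exceeds a fixed constant $\tau_0>0$, all the $k$-norms are equivalent up to constants, and $\sigma=s_0$ works. We may therefore assume that $\tau$ is small.

**Step 2: arrows.** An *arrow* is a morphism between members of $\mathcal C$ that is not an endomorphism of degree zero. Choose $d_1\ge1$ with two properties: every linear map between members of $\mathcal C$ is a morphism of degree $d_1$, and every morphism of degree less than $-d_1$ is zero.

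Let $\mathcal E$ be a finite set containing a basis of each space of arrows of degree $d$ with $|d|\le d_1$. An arrow of larger degree is an arrow of degree $d_1$ composed with identity maps of degree one. So every arrow is a linear combination of composites of elements of $\mathcal E$.

Put $\nu=|\mathcal C|(3d_1+1)$. We claim that *a nonzero composite of at least $\nu$ arrows has degree greater than $d_1$.*

Suppose that its degree is at most $d_1$. All initial and final segments are nonzero, so the degree of each initial segment lies in $[-d_1,2d_1]$. Two initial segments, possibly including the empty one, then have the same target $Z$ and the same degree. The segment between them is a nonzero endomorphism of degree zero, hence a nonzero scalar. Its first arrow, viewed as a map $Z\to Z'\langle d\rangle$, has a left inverse. It is an isomorphism because $Z'$ is indecomposable. The normalization of $\mathcal C$ forces $Z'=Z$ and $d=0$, which contradicts the definition of an arrow.

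**Step 3: relations.** We use spaces $\bigoplus_ZZ\otimes U_Z$, where the $U_Z$ are Euclidean, with the $k$-norms given by $z_k\otimes I$. Call a map between such spaces *controlled* if it is a sum of a bounded number of terms $\gamma(t)\otimes B$ such that

- $\gamma$ belongs to a finite list of morphisms depending only on $w$;
- $B$ does not depend on $t$, and $\|B\|\le C$.

Sums and products of controlled maps are controlled. If $M$ is controlled, then $M(\tau)$ and $\tau M'(\tau)$ are bounded in every $k$-norm, where the prime denotes $d/dt$.

For a morphism $\gamma:Z\to Z'$ between members of $\mathcal C$, define $D_\gamma(t):Z\otimes H_{Z'}\to\mathcal H$ by

$$
D_\gamma(z\otimes f)=\gamma(t)z\otimes f-z\otimes f\gamma(\tau).
$$

Then $\pi D_\gamma(\tau)=0$. The map $D_\gamma$ is linear in $\gamma$ for fixed degree, and it vanishes for scalars of degree zero. Moreover,

$$
D_{\gamma'\gamma}(z\otimes f)=D_{\gamma'}(\gamma(t)z\otimes f)+D_\gamma(z\otimes f\gamma'(\tau)), \tag{9}
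$$

where in (9) $\gamma'$ denotes a second morphism.

Let $U_Z=\bigoplus_eH_{Z_e}$, the sum being over the arrows $e:Z\to Z_e$ in $\mathcal E$. Put $\mathcal U=\bigoplus_ZZ\otimes U_Z$. Let $\Delta:\mathcal U\to\mathcal H$ be the controlled map that equals $D_e$ on the summand indexed by $e$. By (9) and Step 2, each fixed morphism $\gamma$ satisfies

$$
D_\gamma=\Delta\chi_\gamma\quad\text{with }\chi_\gamma\text{ controlled}. \tag{10}
$$

Apply this to the identity maps of degree one, for which $D_\gamma=(t-\tau)I$. We obtain a controlled map $\chi:\mathcal H\to\mathcal U$ with

$$
\Delta\chi=(t-\tau)I. \tag{11}
$$

**Step 4: removing redundant relations.** Let

$$
N_Z=\Big\{(f_e)\in U_Z:\ \sum_ef_e\,e(\tau)=0\Big\}.
$$

Let $\Omega$ act on each $Z\otimes U_Z$ as the identity tensored with the orthogonal projection onto $N_Z$. We show that

$$
\Delta\Omega=\Delta\Theta, \tag{12}
$$

where $\Theta$ is controlled and each of its morphisms is a composite containing an arrow.

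Fix $Z$. The arrows $e$ form a morphism of degree zero

$$
\iota:Z\to E=\bigoplus_eZ_e\langle\deg e\rangle .
$$

Give $E/\iota Z$ the images of the chains of $E$. This is a pattern, so we can identify it with $\bigoplus_iW_i\langle c_i\rangle$, where $W_i\in\mathcal C$. The quotient map $q$ has components $q_{ie}:Z_e\to W_i$ of degree $c_i-\deg e$, and $\sum_eq_{ie}e=0$ for each $i$. For each $k$, lifting a basis adapted to the $k$-th chain gives a right inverse $r_k$ of $q$ that preserves this chain. These choices depend only on $w$.

Let $(f_e)\in N_Z$, and let $f:E\to V$ have components $\tau^{\deg e}f_e$. A shift by $d$ multiplies $z_k$ by $\tau^{2d}$, so the norm of $f$ in $H_E$ equals that of $(f_e)$. Since $f\iota=0$, we have $f=hq$ for a unique linear map $h$. Also $h=fr_k$ for every $k$. Applying (3) to $r_k$, in the $k$-th term of the norm of $h$, gives $\|h\|\le C\|f\|$.

Write the components of $h$ as $\tau^{c_i}h_i$. Then $h_i\in H_{W_i}$ depends linearly and boundedly on $(f_e)$, and

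$$
f_e=\sum_ih_i\,q_{ie}(\tau).
$$

Now apply (9) to the identity $\sum_eq_{ie}e=0$ at the element $z\otimes h_i$, and sum over $i$:

$$
\Delta\big(z\otimes(f_e)\big)=-\sum_{i,e}D_{q_{ie}}\big(e(t)z\otimes h_i\big)=-\Delta\sum_{i,e}\chi_{q_{ie}}\big(e(t)z\otimes h_i\big).
$$

Composing with $\Omega$ gives (12), and each term of $\Theta$ contains the arrow $e$.

By Step 2, every nonzero morphism occurring in $\Theta^\nu$ has degree greater than $d_1$. The same linear map is also a morphism of degree $d_1$, so (3) gives $\|\Theta(\tau)^\nu\|\le C\tau$ in every $k$-norm. For small $\tau$, the Neumann series shows that $(I-\Theta(\tau))^{-1}$ exists and is bounded in every $k$-norm. By (12), for $t$ near $\tau$,

$$
\Delta=\Delta(I-\Omega)(I-\Theta)^{-1}. \tag{13}
$$

**Step 5: a matrix factorization.** Let $\phi(t)$ be the restriction of $\Delta(t)$ to $\mathcal U_0=\bigoplus_ZZ\otimes N_Z^\perp$, and put

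$$
\psi(t)=(I-\Omega)(I-\Theta(t))^{-1}\chi(t).
$$

The map $\psi:\mathcal H\to\mathcal U_0$ is rational in $t$ and regular at $\tau$, and $\psi(\tau)$ is bounded in every $k$-norm. By (11) and (13),

$$
\phi(t)\psi(t)=(t-\tau)I. \tag{14}
$$

Since $N_Z$ is the kernel of a linear map into $H_Z$, we have $\dim\mathcal U_0\le\dim\mathcal H$. For $t\ne\tau$ near $\tau$, equation (14) shows that $\phi(t)$ is onto, and hence invertible. Thus $\psi(t)\phi(t)=(t-\tau)I$ as well, and $\psi(\tau)\phi(\tau)=0$ by continuity. Together with (10) and (13), this gives

$$
\psi(\tau)D_\gamma(\tau)=0\quad\text{for every morphism }\gamma. \tag{15}
$$

**Step 6: differentiation.** Differentiate (14) at $t=\tau$ and apply $\pi$. Since $\pi\phi(\tau)=0$, we obtain $\pi\phi'(\tau)\psi(\tau)=\pi$. Put

$$
\sigma=\phi'(\tau)\,\psi(\tau)\,s_0 .
$$

Then $\pi\sigma=I$.

The identity of $\mathbb R$ is a morphism $\gamma:L_0\to L_k$ of degree zero, and $D_\gamma(\tau)(1\otimes v)=s_kv-s_0v$. By (15), $\sigma=\phi'(\tau)\psi(\tau)s_k$ for every $k$. In the $k$-norm, $s_k$ is bounded by (8), $\psi(\tau)$ is bounded by Step 5, and $\|\phi'(\tau)\|\le C/\tau$ by Step 3. ∎

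### C Proof of the Lower Bounds

Zero terms can be added to a system, so it suffices to treat $m\le4$. We scale each preconditioner so that $\mathbf A^{-1}\preceq\mathbf P\preceq\Lambda\mathbf A^{-1}$, where $\Lambda=\operatorname{cond}(\mathbf{PA})$.

**Systems from flags.** Take flags

$$
\mathbb R^d=F_k^0\supset F_k^1\supset\dots\supset F_k^{p_k}\supset F_k^{p_k+1}=0\qquad(0\le k\le m),
$$

and define $z_k$ by (2), so that $\tau^{2p_k}I\preceq z_k\preceq I$. Let $a_k$ be a direct sum of such matrices, all with the same $p_k$, and put

$$
\mathbf A=\sum_{k=0}^ma_k\otimes a_k^{-1}.
$$

Congruence by $a_0^{-1/2}\otimes a_0^{1/2}$ turns the term $k=0$ into $I$. The two factors of term $k$ then have norms at most $\tau^{-2p_0}$ and $\tau^{-2p_k}$. We obtain an $(m,\kappa)$-system by choosing

$$
\tau=\kappa^{-1/(2\ell)},\qquad \ell=p_0+\max_{k\ge1}p_k .
$$

The operator $\mathbf A$ is block diagonal, with one block for each ordered pair $F,F'$ of tuples of flags in the direct sum. Identifying tensors with $d\times d$ matrices, this block is the quadratic form

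$$
Q(X)=\sum_k\|z_k^{1/2}Xz_k'^{-1/2}\|_F^2=\sum_{k,i,j}\tau^{2(i-j)}\|\Pi_k^iX\Pi_k'^{\,j}\|_F^2 .
$$

Write $\operatorname{pr}_U$ for the orthogonal projection onto $U$. Keeping only terms with $i<j$ shows that, for each pair of corresponding subspaces $U=F_k^j$ and $U'=F_k'^{\,j}$,

$$
\|(I-\operatorname{pr}_U)X\operatorname{pr}_{U'}\|_F^2\le\tau^2Q(X). \tag{16}
$$

Call a fixed collection of subspaces *rigid* if only scalar matrices preserve all of them. Write $X^\circ=X-(\operatorname{tr}X/d)I$. If $F$ and $F'$ share a rigid collection, then (16) and the equivalence of norms on trace-free matrices give

$$
\|X^\circ\|_F^2\le C\tau^2Q(X). \tag{17}
$$

If $F=F'$, then $Q(I)=(m+1)d$, and so

$$
\langle I,Q^{-1}I\rangle=\max_{X\ne0}\frac{(\operatorname{tr}X)^2}{Q(X)}\ge\frac d{m+1}. \tag{18}
$$

We use three rigid collections.

- **(R1)** In $\mathbb R^2$, the lines spanned by $e_1$, $e_2$ and $e_1+e_2$.
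- **(R2)** In $\mathbb R^3$, the flags $\langle e_1\rangle\subset\langle e_1,e_2\rangle$ and $\langle e_3\rangle\subset\langle e_2,e_3\rangle$, and the line $\langle e_1+e_2+e_3\rangle$. The flags force a matrix to be diagonal, and the line then forces it to be scalar.
- **(R3)** Let $\mathcal P_r$ denote the polynomials in $u$ of degree less than $r$. In $\mathcal P_r\oplus\mathcal P_{r+1}$, take the two summands and the graphs of $f\mapsto f$ and $f\mapsto uf$. A map preserving them is block diagonal, and its second block sends $u^i$ to $u^ig$ for $0\le i\le r$ and some polynomial $g$. Taking $i=r$ shows that $g$ is constant, so the map is scalar.

**Proof of (ii).** Use a single tuple of flags, as follows.

| $(m,r)$ | Subspaces | $(p_0,\dots,p_m)$ | $\tau^{-2}$ |
|---|---|---|---|
| $(2,1)$ | (R1) | $(1,1,1)$ | $\kappa^{1/2}$ |
| $(2,2)$ | (R2) | $(1,2,2)$ | $\kappa^{1/3}$ |
| $(3,1)$ | (R1) | $(0,1,1,1)$ | $\kappa$ |
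| $(4,r)$ | (R3) | $(0,1,1,1,1)$ | $\kappa$ |

In each case $d>r$. A matrix of rank at most $r$ satisfies $(\operatorname{tr}X)^2\le r\|X\|_F^2$, and therefore

$$
(\operatorname{tr}X)^2\le\frac{rd}{d-r}\|X^\circ\|_F^2 .
$$

Let $(B_i)$ be an orthonormal basis of the trace-free matrices. Summing the last inequality over a decomposition of $\mathbf P$ of width $r$ gives

$$
\langle I,\mathbf PI\rangle\le C_r\sum_i\langle B_i,\mathbf PB_i\rangle .
$$

The left side is at least $d/(m+1)$ by (18). By (17), $\langle B_i,Q^{-1}B_i\rangle\le C_r\tau^2$, so the right side is at most $C_r\Lambda\tau^2$. Hence $\Lambda\ge c_r\tau^{-2}$.

**Proof of (i).** We add to a rigid collection a hyperplane $\xi_x^\perp$ depending on $x\in[0,1]$.

- For $m=4$, take (R1) and $\xi_x=(1,x)$, with $p=(0,1,1,1,1)$.
- For $m=3$, take the same four lines, with $p=(1,1,1,1)$.
- For $m=2$, take (R2) and $\xi_x=(1,x,-1-x)$. The plane $\xi_x^\perp$ contains $e_1+e_2+e_3$ and completes the flag with $k=0$, so $p=(2,2,2)$.

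In each case $1/\tau=\kappa^{\beta_m}$. Let $N_0=\lceil1/\tau\rceil$, and take the direct sum over $x\in\{1/N_0,2/N_0,\dots,1\}$. Its dimension is at most $3N_0\le6\sqrt\kappa$. Let $Q_{xy}$ be the block of the pair $(x,y)$.

The sine of the angle between $\xi_x$ and $\xi_y$ is at least $c|x-y|$. Apply (16) to the moving hyperplane, and bound the contribution of $X^\circ$ by (17). This gives $(x-y)^2(\operatorname{tr}X)^2\le C\tau^2Q_{xy}(X)$, that is,

$$
\langle I,Q_{xy}^{-1}I\rangle\le\frac{C\tau^2}{(x-y)^2}\qquad(x\ne y). \tag{19}
$$

Let $\Phi_{xy}=\sum_{i=1}^de_{x,i}\otimes e_{y,i}$ be the identity matrix in the block $(x,y)$, and put $S_{xy}=\langle\Phi_{xy},\mathbf P\Phi_{xy}\rangle$. If $\mathbf P=\sum_{l=1}^RB_l\otimes B'_l$, then

$$
S_{xy}=\sum_{l=1}^R\sum_{i,j=1}^d(B_l)_{(x,i),(x,j)}\,(B'_l)_{(y,i),(y,j)} .
$$

So the matrix $S$ has rank at most $9R$. By (18) and (19),

$$
S_{xx}\ge c,\qquad 0\le S_{xy}\le\frac{C\Lambda\tau^2}{(x-y)^2}\quad(x\ne y).
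$$

Put $N=9R+1$. If $N>N_0$, then $R\ge1/(10\tau)$ and the claim follows from $\Lambda\ge1$.

Otherwise, select $N$ of the points in arithmetic progression, with step $\lfloor N_0/N\rfloor/N_0\ge1/(2N)$. The corresponding principal submatrix of $S$ is singular, so it is not strictly diagonally dominant. Hence

$$
c\le C\Lambda\tau^2N^2\sum_{j\ge1}j^{-2},
$$

which gives $R\sqrt\Lambda\ge c/\tau=c\,\kappa^{\beta_m}$. ∎
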